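# Characteristic Polynomials of Generic Toeplitz-like and Hankel-like Matrices in Subquadratic Time and Quasi-Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ Toeplitz or Hankel matrix and its characteristic polynomial are both described by $O(n)$ field elements. The subquadratic algorithm of Karpman, Pernet, Signargout and Villard stores about $n^{1+1/\omega}$ elements in passing from one to the other, where $\omega$ is a feasible exponent for matrix multiplication. We show that this memory is not needed. For generic Toeplitz-like, Hankel-like and Toeplitz+Hankel-like matrices of constant displacement rank, over any field, we give a Las Vegas algorithm that uses $\tilde O(n)$ space and $\tilde O(n^{2\omega/(\omega+1)})$ operations. The time exponent is below $1.407$, and is $3/2$ with classical matrix multiplication. The main tool is an LR-type recurrence that generates the factors of a large approximant basis one at a time.

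**Keywords:** characteristic polynomial, Toeplitz matrix, Hankel matrix, space complexity, approximant basis.

## 1 Introduction

We study the memory needed to compute the characteristic polynomial of a structured matrix $T\in\mathbb K^{n\times n}$, where $\mathbb K$ is a field. The matrix is Toeplitz-like, Hankel-like or Toeplitz+Hankel-like (Section 2), and its displacement rank is bounded by a constant.

Evaluation and interpolation solve the problem in time $\tilde O(n^2)$ and space $\tilde O(n)$. Building on the block Wiedemann method [10] and on Villard's resultant algorithm [24], Karpman, Pernet, Signargout and Villard [11] obtained subquadratic time for generic $T$. They project $(xI-T)^{-1}$ with $X_m=(I_m\ \ 0)^{\mathsf T}$, expand the resulting $m\times m$ matrix to order $2n/m$, and recover its denominator from an approximant basis. This takes time $\tilde O(n^2/m+nm^{\omega-1})$, which is $\tilde O(n^{2-1/\omega})$ for the best $m$. Both the expansion and the basis have about $nm$ coefficients, so saving a factor $m$ in time costs a factor $m$ in space.

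Better exponents are known for particular structures. They are $1.458$ for generic Sylvester matrices of degree one [18], and $(\omega+3)/4$ for a generic element of a univariate quotient algebra [16]. These algorithms also store large polynomial matrices, of size $n^{5/4}$ in the second case. For quotient algebras over finite fields, almost linear bit complexity is available [12], by methods that use commutativity.

We ask whether the speed-up has to be paid for with memory: *can the characteristic polynomial of a generic Toeplitz or Hankel matrix be computed in subquadratic time within essentially the space of the input?* We have not found this question in the literature, and we answer it positively. Genericity is expressed by the condition

$$(\mathrm C_m)\qquad \text{the columns of } T^jX_m,\ 0\le j<2\lceil n/m\rceil,\ \text{span } \mathbb K^n,\ \text{and likewise for } T^{\mathsf T}.$$

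It is implied by the condition that [11] requires for block size $m$. If $(\mathrm C_m)$ holds for three explicit values of $m$, our Las Vegas algorithm computes the characteristic polynomial in

$$\text{time }\ \tilde O\big(n^{2\omega/(\omega+1)}\big)\qquad\text{and space }\ \tilde O(n)$$

(Corollary 6.3). For $\omega=2.372$, the time and space exponents go from $1.579$ and $1.422$ in [11] to $1.407$ and $1$. There is no restriction on the field. We make no claim for matrices that violate the three conditions.

The saving in space comes from Section 4. The approximant basis that we need is a product of $k$ factors, each of size $O(n)$. We show that each factor can be computed from a state of size $O(n)$, which is then updated, so the product is never formed. The update exchanges the two factors of a matrix fraction, as in Rutishauser's LR algorithm [20] and its polynomial version by Moser and Veselov [14]. It requires all intermediate bases to have exactly balanced degrees. In Section 5 we enforce this with a random preconditioner, which has the same purpose as the additive perturbations of [23] but preserves the structure.

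In Section 6 we use these tools to multiply by a high power of $T$ in quasi-linear time. This adapts the reshaping technique of Neiger, Rosenkilde and Solomatov [15] to two matrices that do not commute. The exponent $2\omega/(\omega+1)$ already occurs in van der Hoeven and Lecerf's bound for bivariate multipoint evaluation [8]; see [16, §3.2]. We alternate between finding relations and extending a sequence, as Villard does for dense matrices [25]. Section 7 shows that the conditions hold generically.

**Notation.** The canonical basis of $\mathbb K^n$ is $e_0,\dots,e_{n-1}$. We write $Z$ for the down-shift matrix, $J$ for the reversal matrix, and $U=Z+Z^{\mathsf T}$. A polynomial matrix is *monic* if its leading coefficient is the identity. Time counts field operations, space counts the field elements held at one time, and $\tilde O$ hides logarithmic factors. A routine of time $\tilde O(n)$ automatically has space $\tilde O(n)$. We fix $2<\omega\le3$, attained by recursive use of a bilinear algorithm; one may take $\omega=2.372$ [1].

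## 2 Material for rank displacement structures

### 2.1 Operations on structured matrices

Throughout, $T$ is given by its first column and by $G,H\in\mathbb K^{n\times r}$ such that

$$UT-TU=GH^{\mathsf T},\qquad r=O(1).\tag{1}$$

This is the Toeplitz+Hankel-like structure [17]. It includes the Toeplitz-like matrices, for which $T-ZTZ^{\mathsf T}$ has bounded rank. Indeed, multiplying this difference by $Z$ on the right, or by $Z^{\mathsf T}$ on the left, gives generators for the commutators of $T$ with $Z$ and $Z^{\mathsf T}$ in time $\tilde O(n)$. Since $JU=UJ$, it also includes the Hankel-like matrices $T'J$ with $T'$ Toeplitz-like.

**Proposition 2.1.** *Let $y,v\in\mathbb K^n$, $\xi\in\mathbb K$ and $N=O(n)$. In time $\tilde O(n)$ one can compute $Tv$, $U^Nv$ and $(y^{\mathsf T}U^jv)_{j<N}$. In the same time one can compute $(\xi I-U)^{-1}v$ and $(\xi I-T^{\mathsf T})^{-1}v$, or detect that the matrix to be inverted is singular.*

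*Proof.* The matrix $W=(e_0\ Ue_0\ \cdots\ U^{n-1}e_0)$ converts from the monomial basis to a basis of Chebyshev polynomials. Hence $W^{\pm1}$ and their transposes are applied in time $\tilde O(n)$ [4]. (The conversion amounts to the substitution $z=s+1/s$, done by divide and conquer in any characteristic.) The matrix $C=W^{-1}UW=Z-fe_{n-1}^{\mathsf T}$ is a companion matrix. The claims on $U$ therefore reduce to arithmetic modulo a polynomial and to its transpose.

For $T'=W^{-1}TW$ we have $CT'-T'C=G'H'^{\mathsf T}$ with known $G'$ and $H'$. Thus

$$T'e_j=C^jT'e_0-\sum_{i<j}C^{j-1-i}G'H'^{\mathsf T}e_i,\qquad T'-ZT'Z^{\mathsf T}=T'e_0e_0^{\mathsf T}-(fe_{n-1}^{\mathsf T}T'+G'H'^{\mathsf T})Z^{\mathsf T}.$$

The first formula gives the last row of $T'$ by a convolution. The second then gives Toeplitz-like generators of bounded length. From such generators, products by vectors [17], and ranks and solutions of linear systems [13, Thm. 1.1], are computed deterministically in time $\tilde O(n)$ over any field. ∎

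### 2.2 Bivariate coordinates

A *system* is a quadruple $(A,B,G,H)$ with $A,B\in\mathbb K^{n\times n}$, $G,H\in\mathbb K^{n\times r}$ and $AB-BA=GH^{\mathsf T}$. Its *transpose* is $(A^{\mathsf T},B^{\mathsf T},H,-G)$ and its *swap* is $(B,A,G,-H)$. Both are systems.

Expand $R_A=(zI-A)^{-1}$ and $R_B=(xI-B)^{-1}$ in powers of $1/z$ and $1/x$. When passing to the swap we also exchange $z$ and $x$. For a series $F$, let $[F]_z$ be the sum of its terms with nonnegative exponent of $z$, and $[F]$ the sum of its terms with both exponents nonnegative. Let $\operatorname{res}_z$, $\operatorname{res}_x$ and $\operatorname{res}$ extract the coefficients of $z^{-1}$, $x^{-1}$ and $z^{-1}x^{-1}$.

Put $S=I_r+H^{\mathsf T}R_AR_BG$. This is a finite-dimensional form of the determining function of operator theory [5]. From $(zI-A)(xI-B)-(xI-B)(zI-A)=GH^{\mathsf T}$ we get

$$R_AR_B-R_BR_A=R_AR_B\,GH^{\mathsf T}R_BR_A=R_BR_A\,GH^{\mathsf T}R_AR_B.$$

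Consequently,

$$R_AR_BG=R_BR_AG\,S,\qquad H^{\mathsf T}R_AR_B=S\,H^{\mathsf T}R_BR_A,\qquad S^{-1}=I_r-H^{\mathsf T}R_BR_AG.\tag{2}$$

In particular, the series attached to the swap is $S^{-1}$.

Let $\mathcal P_{a,b}$ be the space of $F=\sum F_{ij}z^ix^j\in\mathbb K[z,x]^r$ with $\deg_zF<a$ and $\deg_xF<b$. Define

$$\pi(F)=\operatorname{res}(R_AR_BGF)=\sum A^iB^jGF_{ij},\qquad \pi'(F)=\operatorname{res}(R_BR_AGF)=\sum B^jA^iGF_{ij}.$$

The residues also make sense for a series $F$, and they depend only on $[F]$. By (2), $\pi(F)=\pi'([SF])$. Since $S^{\pm1}$ have no positive exponents, $F\mapsto[SF]$ is a bijection of $\mathcal P_{a,b}$ with inverse $F\mapsto[S^{-1}F]$.

If $v=\pi(F)$ or $v=\pi'(F)$, we call $F$ *coordinates* of $v$. One kind is converted into the other in time $\tilde O(ab)$, given the *moments* $\mathcal M_{a,b}(H,G)$, where

$$\mathcal M_{a,b}(Y,V)=(Y^{\mathsf T}A^iB^jV)_{i<a,\ j<b}.$$

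We say that $(a,b)$ is *spanning* if $\pi(\mathcal P_{a,b})=\mathbb K^n$ for both the system and its transpose. Since $\pi(\mathcal P_{a,b})=\pi'(\mathcal P_{a,b})$, this holds if and only if $(b,a)$ is spanning for the swap.

**Lemma 2.2.** *Let $v=\pi'(F)$ with $F\in\mathcal P_{a,b}$, and call $q=[S^{-1}F]_z$ a* lift *of $v$. Then $\deg_zq<a$, $\deg_xq<b$, and*

$$R_AR_Bv=R_AR_BGq+R_Au-w,\tag{3}$$

$$Sq=H^{\mathsf T}R_AR_Bv+F-H^{\mathsf T}R_Au,\tag{4}$$

*where $u\in\mathbb K[x]^n$ has degree less than $b-1$, and $w$ is a polynomial in $z$ of degree less than $a-1$ with coefficients in $\mathbb K((1/x))^n$. Moreover,*

$$\operatorname{res}(R_AR_Bv\,f)=\pi(qf)\qquad\text{for all }f\in\mathbb K[z,x].\tag{5}$$

*Proof.* The bounds on $q$ hold because $S^{-1}$ has no positive exponents. The matrix $R_BB^j-x^jR_B$ is a polynomial of degree less than $j$. Hence $u=R_Bv-\operatorname{res}_z(R_BR_AGF)$ is a polynomial of degree less than $b-1$. Writing $q=\sum q_iz^i$ and using (2), we get

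$$R_Bv=u+\sum_iA^iR_BGq_i.$$

Multiply by $R_A$ and use $R_AA^i=z^iR_A-[z^iR_A]_z$. This gives (3) with $w=[R_AR_BGq]_z$. Next, $q+H^{\mathsf T}w=[Sq]_z=F$, so multiplying (3) by $H^{\mathsf T}$ gives (4). Finally, $R_Auf$ has no negative power of $x$ and $wf$ has none of $z$, which gives (5). ∎

In (2)–(4), the coefficient of each power of $x$ is rational in $z$, with poles only at eigenvalues of $A$. These identities can therefore be evaluated at any other value of $z$.

## 3 Material for matrix polynomials

Fix integers $\ell,\delta\ge1$, and put $\mu=r\ell$ and $d=\ell\delta$. By a *block operation* we mean one of the following, on matrices over $\mathbb K[t]$ of dimensions $O(\mu)$ and degree $O(\delta)$:

- a product, or the inversion of a constant matrix;
- a left division with remainder by a monic matrix;
- the computation of a minimal approximant basis at order $O(\delta)$.

A minimal approximant basis of $M$ at order $N$ is a column reduced basis of the module $\{p: Mp\equiv0\bmod t^N\}$ [2].

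A block operation takes time $\tilde O(\mu^\omega\delta)$ [6] and space $\tilde O(\mu^2\delta)$. For products, the space bound follows by running the bilinear recursion depth first over $\mathbb K[t]$. Divisions reduce to products by Newton iteration. The approximant algorithm of [6] halves the order recursively and keeps at each level $O(1)$ matrices of degree at most the current order. At its leaves it performs block elimination on constant matrices, in space $\tilde O(\mu^2)$.

The next two lemmas handle long vectors within the same bounds. They adapt Storjohann's partial linearization [22] and high-order lifting [21]. We include proofs in order to control the space.

**Lemma 3.1.** *Let $c\in\mathbb K[t]^{r\times\mu}$ have degree less than $d$. With $O(1)$ block operations one can decide whether $cy\equiv0\bmod t^d$ has a nonzero solution of degree less than $\delta$. If it has none, the same operations give the unique monic $P\in\mathbb K[t]^{\mu\times\mu}$ of degree $\delta$ with $cP\equiv0\bmod t^d$.*

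*Proof.* Write $c=\sum_{l<\ell}c^{(l)}t^{l\delta}$ with $\deg c^{(l)}<\delta$. Then $cy\equiv0\bmod t^d$ if and only if there are $s_1,\dots,s_\ell\in\mathbb K[t]^r$ such that, with $s_0=0$,

$$c^{(l)}y+s_l=t^\delta s_{l+1}\qquad(0\le l<\ell).$$

The $s_l$ are determined by $y$ and have smaller degree. These equations describe the kernel of a $\mu\times2\mu$ matrix of degree $\delta$. Compute a minimal approximant basis of this matrix at order $2\delta+1$. Approximants of degree at most $\delta$ lie in the kernel. So a nonzero solution of degree less than $\delta$ exists exactly when a column of the basis has such a degree.

Otherwise, since $\mu\delta=rd$, the map $y\mapsto cy\bmod t^d$ is bijective on vectors of degree less than $\delta$. Thus $P$ exists and is unique, and the solutions of degree at most $\delta$ form $P\,\mathbb K^\mu$. The $y$-parts of the columns of degree $\delta$ are a basis of this space. Normalizing their leading coefficient gives $P$. ∎

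**Lemma 3.2.** *Let $P\in\mathbb K[t]^{\mu\times\mu}$ be monic of degree $\delta$, and let $p\in\mathbb K[t]^\mu$ have degree less than $d$. The decomposition $p=y+Pp'$ with $\deg y<\delta$ is computed with $O(\log2\ell)$ block operations.*

*Proof.* Write $p=\sum_{l<\ell}p^{(l)}t^{l\delta}$ with $\deg p^{(l)}<\delta$. Start from $s_l=p^{(l)}$, with $s_l=0$ for $l\ge\ell$, and from $E=t^\delta I-P$. In round $i=0,1,\dots,\lceil\log_2\ell\rceil-1$, make the simultaneous replacements

$$s_l\leftarrow(s_l+Es_{l+2^i})\operatorname{rem}P,\qquad E\leftarrow E^2\operatorname{rem}P.$$

At the start of round $i$ we have $E\equiv t^{2^i\delta}I$ modulo the columns of $P$. At the end, therefore, $s_l=\big(\sum_{j\ge l}p^{(j)}t^{(j-l)\delta}\big)\operatorname{rem}P$. Then $y=s_0$ and

$$p'=\sum_lt^{l\delta}P^{-1}\big(p^{(l)}+t^\delta s_{l+1}-s_l\big),$$

where the divisions are exact. The $\ell\le\mu$ vectors are always treated together, as the columns of one matrix. ∎

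## 4 An LR algorithm for approximant bases

Let $c\in\mathbb K[[t]]^{r\times\mu}$ be known modulo $t^d$, let $D\in\mathbb K^{\mu\times\mu}$, and let $k\le\ell$. For $0\le\rho\le k$ define

$$\Phi_\rho(p)=(cD^jp\bmod t^d)_{0\le j<\rho}\qquad(p\in\mathbb K[[t]]^\mu).$$

Let $\Lambda_\rho$ be the restriction of $\Phi_\rho$ to polynomial vectors of degree less than $\rho\delta$. Its source and target both have dimension $\mu\rho\delta=r\rho d$. We call $(c,D)$ *normal* if $\Lambda_1,\dots,\Lambda_k$ are bijective.

In that case a reduced basis of the approximant module $\ker\Phi_k\cap\mathbb K[t]^\mu$ has about $k\mu^2\delta$ coefficients. We reduce a vector modulo this basis in about $k$ times less space.

**Algorithm 1** (Remainder modulo an approximant basis)

*Input:* $c$, $D$, and $p^*\in\mathbb K[t]^\mu$ of degree less than $d$.
*Output:* $p$ of degree less than $k\delta$ with $\Phi_k(p)=\Phi_k(p^*)$, or "fail".

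1. Set $c_0=c\bmod t^d$, $P_{-1}=I$, $N_{-1}=D$ and $p_0^*=p^*$.
2. For $\rho=0,\dots,k-1$:
   - (a) Apply Lemma 3.1 to $c_\rho$. Fail if there is a nonzero solution of degree less than $\delta$. Otherwise let $P_\rho$ be the monic solution.
   - (b) Set $N_\rho=P_{\rho-1}^{-1}N_{\rho-1}P_\rho$ and $c_{\rho+1}=c_\rho N_\rho\bmod t^d$.
   - (c) Write $p^*_\rho=y_\rho+P_\rho p^*_{\rho+1}$ with $\deg y_\rho<\delta$.
   - (d) Keep only the input, $y_0,\dots,y_\rho$, $p^*_{\rho+1}$ and the *state* $(P_\rho,N_\rho,c_{\rho+1})$.
3. Return $y_0+P_0(y_1+P_1(\cdots+P_{k-2}\,y_{k-1}))$, regenerating the $P_\rho$ in reverse order.

**Theorem 4.1.** *Algorithm 1 fails if and only if $(c,D)$ is not normal, and is otherwise correct. It runs in time $\tilde O(k\mu^\omega\delta)$ and space $\tilde O(\mu^2\delta)$.*

*Proof.* Let $\mathcal L_\rho=\ker\Phi_\rho\cap\mathbb K[t]^\mu$, and suppose $\Lambda_\rho$ is bijective. By surjectivity, $\mathcal L_\rho$ contains the columns of a monic matrix $Q_\rho$ of degree $\rho\delta$. By division and injectivity, they form a basis of $\mathcal L_\rho$. Here $Q_0=I$. We prove by induction that, as long as the algorithm has not failed,

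$$c_\rho\equiv cD^\rho Q_\rho\bmod t^d,\qquad P_\rho=Q_\rho^{-1}Q_{\rho+1},\qquad N_\rho=Q_\rho^{-1}DQ_{\rho+1}.\tag{6}$$

Assume that $\Lambda_\rho$ is bijective and that the first formula holds, as is the case for $\rho=0$. Then $\mathcal L_{\rho+1}=\{Q_\rho y: c_\rho y\equiv0\bmod t^d\}$. So Step 2(a) fails exactly when $\Lambda_{\rho+1}$ is not injective. Otherwise $Q_\rho P_\rho$ is monic of degree $(\rho+1)\delta$ with columns in $\mathcal L_{\rho+1}$, and hence equals $Q_{\rho+1}$.

We have $P_{\rho-1}^{-1}N_{\rho-1}=Q_\rho^{-1}DQ_\rho$, by Step 1 if $\rho=0$ and by induction otherwise. This gives the third formula. The essential point is that $D\mathcal L_{\rho+1}\subseteq\mathcal L_\rho$, so $N_\rho$ is a polynomial matrix. Its degree is at most $\delta$ because $Q_\rho$ is monic. Finally $c_\rho N_\rho\equiv cD^{\rho+1}Q_{\rho+1}$, which completes the induction.

By (6), $p^*=\sum_{\rho<k}Q_\rho y_\rho+Q_kp_k^*$. The sum has degree less than $k\delta$, and it is the vector returned.

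One pass through Step 2 takes $O(\log2\ell)$ block operations by Lemmas 3.1 and 3.2. For the product $c_\rho N_\rho$, cut $c_\rho$ into $\ell$ slices of degree less than $\delta$ and stack them into a $\mu\times\mu$ matrix. The products in Step 3 are sliced in the same way. A state has size $O(\mu^2\delta)$, and so do all the $y_\rho$ together.

To list an interval of states backwards from its first state, advance a copy of that state to the midpoint. Then list the second half recursively, erase the copy, and list the first half recursively. This takes $O(k\log2k)$ updates and stores $O(\log2k)$ states. It is the checkpointing of Griewank [7], which was used for Toeplitz systems in [3, §6.1]. ∎

## 5 An algorithm for computing coordinates

Let $(A,B,G,H)$ be a system, and let $k$ be a multiple of $4$. We take $\ell=2k$ in the notation of Section 3 and assume that

$$(k/4,\ k\delta/4)\ \text{is spanning},\qquad k^2\delta=O(n).\tag{7}$$

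Counting dimensions gives $n\le rk^2\delta/16$. We put $\nu=rk^2\delta-n$. The goal is to find coordinates in $\mathcal P_{k,k\delta}$ of a vector $v$ that is known only through projections.

### 5.1 The linear system

Call nodes $\zeta_1,\dots,\zeta_\ell$ *admissible* if they are distinct and none is an eigenvalue of $A$. For such nodes, set $\phi=\prod_i(z-\zeta_i)$, $t=1/x$ and $S_i=S(\zeta_i,x)\in I_r+t\,\mathbb K[[t]]^{r\times r}$. We use the maps $\Phi_\rho$ and $\Lambda_\rho$ attached to

$$c=\big(S_1^{-1}/\phi'(\zeta_1)\ \ \cdots\ \ S_\ell^{-1}/\phi'(\zeta_\ell)\big),\qquad D=\operatorname{diag}(\zeta_1I_r,\dots,\zeta_\ell I_r).$$

Vectors of length $\mu$ are split into $\ell$ blocks $p_i$ of length $r$. For $1\le\rho\le k$, write $\sigma=\ell-\rho$ and $\eta=\rho\delta$.

Values $g_1,\dots,g_\ell$ satisfy $\sum_i\zeta_i^jg_i/\phi'(\zeta_i)=0$ for all $j<\rho$ exactly when their interpolant has degree less than $\sigma$. Thus $\Phi_\rho(p)=0$ if and only if

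$$S_i\,\hat q(\zeta_i)\equiv p_i\bmod t^d\qquad(1\le i\le\ell)\tag{8}$$

for some $\hat q\in\mathbb K[z,t]^r$ with $\deg_z\hat q<\sigma$ and $\deg_t\hat q<d$. This $\hat q$ is unique.

For $v\in\mathbb K^n$, let $f(v)\in t^\eta\,\mathbb K[[t]]^\mu$ have blocks $t^{\eta-1}H^{\mathsf T}R_A(\zeta_i)R_Bv$.

**Lemma 5.1.** *Assume (7), and let the nodes be admissible.*

1. *Let $k/4\le\rho\le k$. For every $v$, the equation $\Lambda_\rho(p)=-\Phi_\rho(f(v))$ has a solution. For each solution $p$, the $\hat q$ attached by (8) to $p+f(v)$ satisfies $v=\pi([x^{\eta-1}\hat q])$.*
2. *We have $\dim\ker\Lambda_\rho\le\nu$ for $1\le\rho\le k$, with equality for $\rho=k$.*

*Proof.* Let $\rho\ge k/4$. Let $\mathcal W$ be the space of pairs $(p,v)$ that satisfy the equation, and write $q=x^{\eta-1}\hat q$. We claim that $(p,v)\mapsto[q]$ is an isomorphism from $\mathcal W$ to $\mathcal P_{\sigma,\eta}$.

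Take $F\in\mathcal P_{\sigma,\eta}$ and $v=\pi'(F)$. Evaluate (4) at the nodes and multiply by $t^{\eta-1}$. This gives a pair $(p,v)\in\mathcal W$ whose $q$ is a truncation of the lift of $v$. For this pair, $[q]=[S^{-1}F]$ and $v=\pi([q])$. As $F$ varies, $[S^{-1}F]$ covers $\mathcal P_{\sigma,\eta}$, so the map is surjective.

Now suppose that $[q]=0$, that is, $\hat q\equiv0\bmod t^\eta$. Reducing (8) modulo $t^\eta$ gives $p=0$. By (8) and (2),

$$q(\zeta_i)=H^{\mathsf T}R_BR_A(\zeta_i)v+O(x^{\eta-1-d}).\tag{9}$$

Let $y\in\mathbb K^n$. The pair $(\rho,d-\eta)$ is spanning by (7). We may therefore apply (3) to $y$ and the transposed system, and obtain

$$y^{\mathsf T}R_BR_Av=\tilde q^{\mathsf T}H^{\mathsf T}R_BR_Av+\tilde u^{\mathsf T}R_Av-\tilde w^{\mathsf T}v,$$

with $\deg_z\tilde q<\rho$ and $\deg_x\tilde q<d-\eta$. Apply the linear form

$$\lambda(g)=\sum_i\frac{\operatorname{res}_xg(\zeta_i,x)}{\phi'(\zeta_i)}.$$

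It vanishes on polynomials in $x$ and on polynomials in $z$ of degree at most $\ell-2$. It therefore kills the last two terms. The error in (9), multiplied by $\tilde q^{\mathsf T}$, is $O(x^{-2})$. So the first term on the right gives $\lambda(\tilde q^{\mathsf T}q)$, which is zero because $\deg_z\tilde q^{\mathsf T}q\le\rho+\sigma-2=\ell-2$. By partial fractions, the left side gives $-y^{\mathsf T}\phi(A)^{-1}v$. Since $y$ is arbitrary, $v=0$, and the claim is proved.

It follows that every element of $\mathcal W$ is one of the pairs constructed above, and so satisfies $v=\pi([q])$. Since $(\sigma,\eta)$ is spanning, every $v$ occurs. This proves the first item, and it shows that

$$\dim\ker\Lambda_\rho=r\sigma\eta-n=r\rho(2k-\rho)\delta-n\le\nu,$$

with equality for $\rho=k$.

For $\rho<k/4$, an element of $\ker\Lambda_\rho$ is determined by $\hat q\bmod t^\eta$. Hence $\dim\ker\Lambda_\rho\le r\sigma\eta\le rk^2\delta/2\le\nu$. ∎

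### 5.2 Preconditioning

The map $\Lambda_k$ is singular, so Algorithm 1 does not apply directly. We perturb $c$ by exactly $\nu$ simple poles, distributed cyclically among the blocks. For $g_l,h_l\in\mathbb K^r$ and $\beta_l\in\mathbb K$, where $1\le l\le\nu$, put

$$\Theta=\operatorname{diag}(\Theta_1,\dots,\Theta_\ell),\qquad \Theta_i=I_r+\sum_{l\equiv i\bmod\ell}\frac{t\,g_lh_l^{\mathsf T}}{1-\beta_lt}.$$

Let $\Lambda_\rho^\Theta$ be the map attached to $(c\Theta,D)$. Since $\Theta$ commutes with $D$, we have $\Lambda^\Theta_\rho(p)=\Phi_\rho(\Theta p)$.

For $\deg p<\eta$, write $\bar\Theta p=\Theta p\bmod t^\eta$. The map $\bar\Theta$ is unipotent. For $l\equiv i\bmod\ell$, let $\varepsilon_l$ have block $i$ equal to $t^\eta g_l/(1-\beta_lt)$ and all other blocks zero. With $p_i=\sum_jp_{ij}t^j$, let $\psi_l(p)=\sum_{j<\eta}\beta_l^{\eta-1-j}h_l^{\mathsf T}p_{ij}$. Expanding the geometric series gives $\Theta p=\bar\Theta p+\sum_l\psi_l(p)\varepsilon_l$. Hence

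$$\Lambda_\rho^\Theta=\Lambda_\rho\bar\Theta+\sum_{l=1}^\nu\Phi_\rho(\varepsilon_l)\,\psi_l.\tag{10}$$

We use Rado's theorem [19]: subsets $E_1,\dots,E_\kappa$ of a vector space have linearly independent representatives if the union of any $j$ of them spans a space of dimension at least $j$.

**Lemma 5.2.** *Assume (7). There is a nonzero polynomial of degree $O(n^3)$ in the $\zeta_i$, $g_l$, $h_l$, $\beta_l$ outside whose zero set the nodes are admissible and $(c\Theta,D)$ is normal.*

*Proof.* Treat the nodes as indeterminates and work over $\mathbb L=\mathbb K(\zeta_1,\dots,\zeta_\ell)$, where Lemma 5.1 still applies. Fix $\rho$, and let $\kappa=\dim\ker\Lambda_\rho\le\nu$. We show that $\det\Lambda_\rho^\Theta$ is not identically zero.

Let $V$ be the cokernel of $\Lambda_\rho$, of dimension $\kappa$. Let $V_i\subseteq V$ be spanned by the classes of $\Phi_\rho(\varepsilon)$, where $\varepsilon$ runs over the vectors $t^\eta g/(1-\beta t)$ placed in block $i$. Modulo $t^d$, these vectors span all multiples of $t^\eta$ in that block. The map $\Phi_\rho$ is onto, since the nodes are distinct and the $S_i$ are invertible. Thus $\sum_iV_i=V$.

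A permutation of the indeterminates is an automorphism of $\mathbb L$ that permutes the block columns of $\Phi_\rho$. So $\dim\sum_{i\in I}V_i$ depends only on $j=|I|$; call it $\gamma(j)$. By submodularity of dimension, the integers $\gamma(j)-\gamma(j-1)$ are nonincreasing. Write $\kappa=s\ell+s'$ with $0\le s'<\ell$. If the $j$th increment exceeds $s$, then $\gamma(j)\ge(s+1)j$. Otherwise $\gamma(j)\ge\kappa-(\ell-j)s=sj+s'$. In both cases

$$\gamma(j)\ge sj+\min(j,s').$$

The right side is the largest number of indices $l\le\kappa$ that lie in $j$ residue classes modulo $\ell$. By Rado's theorem, the $g_l$ and $\beta_l$ can be chosen so that $\Phi_\rho(\varepsilon_1),\dots,\Phi_\rho(\varepsilon_\kappa)$ give a basis of $V$.

The forms $\psi$ attached to block $i$ span all linear forms on that block. So the same argument applies to the dual of $\ker\Lambda_\rho$. It shows that the $h_l$ and $\beta_l$ can be chosen so that $\psi_1,\dots,\psi_\kappa$ restrict to a basis of this dual. Each of the two requirements is the nonvanishing of a polynomial over the infinite field $\mathbb L$, so both can be met at once.

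Make such a choice, set $g_l=0$ for $l>\kappa$, and multiply the other $g_l$ by an indeterminate $\tau$. Then $\bar\Theta=I+O(\tau)$, and (10) gives

$$\Lambda_\rho^\Theta\bar\Theta^{-1}=\Lambda_\rho+\tau M+O(\tau^2),$$

where $M$ induces an isomorphism from the kernel of $\Lambda_\rho$ to its cokernel. The coefficient of $\tau^\kappa$ in the determinant is therefore nonzero.

For the degree bound, multiply the columns of $\Lambda^\Theta_\rho$ in block $i$ by $\phi'(\zeta_i)\det(\zeta_iI-A)$. By the last formula of (2), the entries become polynomials of degree $O(n)$. The matrix has dimension $O(n)$. Take the product of the $k$ resulting determinants and of the $\ell$ multipliers. ∎

**Algorithm 2** (Coordinates)

*Input:* admissible nodes, and the *samples* $H^{\mathsf T}(\zeta_iI-A)^{-1}B^j(G\ \ v)$ for $1\le i\le\ell$ and $0\le j<d$.
*Output:* $F\in\mathcal P_{k,k\delta}$ with $\pi(F)=v$, or "fail".

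1. Form $c$, $D$ and $f(v)$ modulo $t^d$, with $\rho=k$ and $\eta=k\delta$.
2. Draw the $g_l$, $h_l$, $\beta_l$ at random, and compute $\Theta$ modulo $t^d$.
3. Run Algorithm 1 on $c\Theta$, $D$ and $p^*=-\Theta^{-1}f(v)\bmod t^d$. Fail if it fails; otherwise let $\tilde p$ be its output.
4. Set $p=\bar\Theta\tilde p$, and interpolate $\hat q\bmod t^\eta$ from the values $S_i^{-1}p_i\bmod t^\eta$.
5. Return $[x^{\eta-1}\hat q]$.

**Theorem 5.3.** *Assume (7). Algorithm 2 runs in time $\tilde O(nk^{\omega-1})$ and space $\tilde O(n)$, and is correct unless it fails. If the nodes and the parameters of $\Theta$ are drawn uniformly and independently from a set of at least $n^4$ elements, then with probability $1-O(1/n)$ the nodes are admissible and the algorithm does not fail.*

*Proof.* The probability follows from Lemma 5.2 and the Schwartz–Zippel lemma.

Suppose Step 3 succeeds. Then $\Lambda_k^\Theta$ is onto, so by (10) the $\nu$ vectors $\Phi_k(\varepsilon_l)$ span the cokernel of $\Lambda_k$. This cokernel has dimension exactly $\nu$ by Lemma 5.1, so they form a basis of it. By the same lemma, $\Lambda_k^\Theta(\tilde p)=-\Phi_k(f(v))$ lies in the image of $\Lambda_k$. Hence every $\psi_l(\tilde p)$ is zero, and $\Lambda_k(p)=-\Phi_k(f(v))$. Since $f(v)\equiv0\bmod t^\eta$, Lemma 5.1 shows that the output is correct.

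We have $\mu=O(k)$ and $\mu^2\delta=O(n)$. So Step 3 meets the bounds by Theorem 4.1. Each $\Theta_i$ involves $O(d)$ simple fractions and is expanded in time $\tilde O(d)$. The remaining work is $O(\ell)$ operations on series of length $d$ and $O(d)$ interpolations at $\ell$ points. It takes time $\tilde O(\ell d)=\tilde O(n)$. ∎

## 6 A baby-step giant-step algorithm in quasi-linear space

### 6.1 Giant steps

The displacement rank of $T^b$ can grow linearly with $b$, so we cannot store generators of this power. We multiply by it in coordinates instead.

**Proposition 6.1.** *Let $(A,B,G,H)$ be a system, let $y,v\in\mathbb K^n$, and let $ab=O(n)$. Suppose we are given $\mathcal M_{5a,5b}((H\ \ y),G)$, and coordinates in $\mathcal P_{a,b}$ of $v$ and of the columns of $A^{3a}G$ and $B^{3b}G$. If $a'\le a$ and $a'b'=O(n)$, then $\mathcal M_{a',b'}(y,v)$ can be computed in time $\tilde O(n\lceil b'/b\rceil)$ and space $\tilde O(n)$.*

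*Proof.* We maintain $F\in\mathcal P_{3a,4b}$ with $\pi'(F)=B^{sb}v$, for $s=0,1,\dots$ in turn.

Let $q$ be the corresponding lift. By (3), $y^{\mathsf T}A^iB^{sb+j}v$ is the coefficient of $z^{-i-1}x^{-j-1}$ in $(y^{\mathsf T}R_AR_BG)\,q$. We compute these coefficients for $i<a$ and $j<b$, and keep those that are required.

To pass to $s+1$, note that $\pi'(x^bF)=B^{(s+1)b}v$. Convert $x^bF$ into $\pi$-coordinates in $\mathcal P_{3a,5b}$, and write them as $F_0+x^{3b}F_1$ with $F_0\in\mathcal P_{3a,3b}$ and $F_1\in\mathcal P_{3a,2b}$. Let $q_B$ be the $r\times r$ matrix of lifts of the columns of $B^{3b}G$. By (5),

$$\pi(x^{3b}F_1)=\operatorname{res}(R_AR_BB^{3b}GF_1)=\pi(q_BF_1).$$

So $F_0+[q_BF_1]\in\mathcal P_{4a,3b}$ gives $\pi$-coordinates of the same vector.

Convert these into $\pi'$-coordinates and apply the same reduction to the swap, using $A^{3a}G$. This lowers the bound in $z$ to $3a$ and raises the bound in $x$ by $b$. We are back in $\mathcal P_{3a,4b}$.

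A step consists of $O(1)$ products of truncated bivariate series of size $O(ab)$. It uses only terms of $S^{\pm1}$ and of $y^{\mathsf T}R_AR_BG$ whose exponents are at least $-5a$ in $z$ and $-5b$ in $x$. The given moments determine those terms. ∎

### 6.2 Description of the algorithm

Put

$$m_1=\lceil n^{1/(\omega+1)}\rceil,\qquad \delta=\lceil4n/m_1^2\rceil,\qquad m_2=m_1\delta,\qquad k=4m_1,\qquad b=k\delta.$$

Then $kb=\Theta(n)$. We may assume that $n$ is large enough that $m_2\le n$ and $5k\le b$, since bounded $n$ is handled directly.

Random elements are drawn from a set of size at least $n^4$. If $\mathbb K$ is too small, we work in an extension of degree $O(\log n)$. This preserves $(\mathrm C_m)$ and changes the bounds only by logarithmic factors.

**Algorithm 3** (Projected powers)

*Input:* $T$ as in (1), and $y,v\in\mathbb K^n$.
*Output:* $(y^{\mathsf T}T^jv)_{j<2n}$, or "fail" if some nodes are not admissible or a call to Algorithm 2 fails.

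1. Replace $G$ by $(G\ \ e_0\ \ v\ \ 0\ \ 0)$ and $H$ by $(H\ \ 0\ \ 0\ \ e_0\ \ y)$. Work with the system $(U,T,G,H)$.
2. Draw nodes $\xi_1,\dots,\xi_{2k}$. Compute the samples for the swap, and use Algorithm 2 on the swap to get coordinates in $\mathcal P_{b,k}$ of the columns of $U^{3b}G$ and $T^{3k}G$.
3. Draw nodes $\zeta_1,\dots,\zeta_{2k}$ and let $\phi=\prod_i(z-\zeta_i)$. Compute $Y=\phi(U)^{-1}H$ and $\mathcal M_{5b,5k}((H\ \ Y),G)$.
4. By giant steps with parameters $(b,k)$, compute $\mathcal M_{5k,5b}\big((H\ \ Y),(G\ \ U^{3k}G)\big)$.
5. Deduce the samples at the $\zeta_i$, and use Algorithm 2 to get coordinates in $\mathcal P_{k,b}$ of the columns of $U^{3k}G$ and $T^{3b}G$.
6. By giant steps with parameters $(k,b)$, compute and return $\mathcal M_{1,2n}(y,v)$.

### 6.3 Cost analysis

**Theorem 6.2.** *Let $T$ be given as in (1), over any field, and suppose that it satisfies $(\mathrm C_{m_1})$ and $(\mathrm C_{m_2})$. Then Algorithm 3 fails with probability $O(1/n)$ and is otherwise correct. It runs in time $\tilde O(n^{2\omega/(\omega+1)})$ and space $\tilde O(n)$.*

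The time is $O(n^{1.407})$ for $\omega=2.372$, and $\tilde O(n^{3/2})$ for $\omega=3$.

*Proof.* Step 1 does not change $GH^{\mathsf T}$. After it, both $G$ and $H$ have $e_0$ as a column. The matrix $U$ is symmetric, and $e_0,Ue_0,\dots,U^{m-1}e_0$ span the column space of $X_m$. Moreover $2\lceil n/m_1\rceil\le m_2$ and $2\lceil n/m_2\rceil\le m_1$. The hypotheses therefore imply that $(m_1,m_2)$ and $(m_2,m_1)$ are spanning. So (7) holds for the system and for its swap, and Theorem 5.3 applies to the $O(1)$ calls of Algorithm 2. These calls take time $\tilde O(nk^{\omega-1})$ and account for the failure probability.

In Step 2, the columns of $U^{3b}G$ and $T^{3k}G$ are computed explicitly. For each node we compute $H^{\mathsf T}(\xi_iI-T)^{-1}$, and then the samples as projected powers of $U$. In Step 3, the matrix $Y$ takes $O(k)$ linear solves. The matrices $T^jG$, for $j<5k$, are produced and projected one at a time. By Proposition 2.1, all of this takes time $\tilde O(nk)$.

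In Step 4, the matrices $G$ and $U^{3k}G$ have the coordinates $I_r$ and $z^{3k}I_r$, whose columns lie in $\mathcal P_{b,k}$. Steps 2 and 3 supply the other inputs of Proposition 6.1, and $5k\le b$. The time is $\tilde O(nb/k)=\tilde O(n^2/k^2)$.

For Step 5, let $\phi_i=\phi/(z-\zeta_i)$. Then $H^{\mathsf T}(\zeta_iI-U)^{-1}=-Y^{\mathsf T}\phi_i(U)$. Here $d=2b$, so the samples for $T^{3b}G$ involve only powers $T^j$ with $j<5b$. All samples are thus linear combinations of the moments from Step 4, and they are obtained in time $O(k^2b)=O(nk)$.

In Step 6, $y$ is a column of $H$ and $v$ is a column of $G$. Steps 4 and 5 therefore supply the inputs of Proposition 6.1. The time is $\tilde O(n^2/b)=\tilde O(nk)$.

Each step works in space $\tilde O(n)$ and passes on $O(n)$ elements. The total time is $\tilde O(nk^{\omega-1}+n^2/k^2)$, which is the stated bound. ∎

**Corollary 6.3.** *Under the hypotheses of Theorem 6.2, the minimal polynomial of $T$ is computed by a Monte Carlo algorithm in time $\tilde O(n^{2\omega/(\omega+1)})$ and space $\tilde O(n)$. If $T$ also satisfies $(\mathrm C_1)$, its characteristic polynomial is computed by a Las Vegas algorithm within the same bounds.*

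*Proof.* The minimal polynomial of the sequence $(y^{\mathsf T}T^jv)_j$ is obtained from its first $2n$ terms in time $\tilde O(n)$. If the entries of $y$ and $v$ are drawn from a set of size $N$, it equals the minimal polynomial of $T$ with probability at least $1-2n/N$ [9].

Under $(\mathrm C_1)$, take $y=v=e_0$. This vector is cyclic for $T$ and for $T^{\mathsf T}$, so the matrix $(e_0^{\mathsf T}T^{i+j}e_0)_{i,j<n}$ is a product of two invertible Krylov matrices. The minimal polynomial of the sequence then has degree $n$, and equals $\det(xI-T)$. ∎

## 7 Special matrices for genericity

It remains to show that the conditions hold generically. For each $1\le m\le n$ we give one Toeplitz and one Hankel matrix that satisfy $(\mathrm C_m)$. Up to signs, they are the matrices used in [11].

### 7.1 A Toeplitz point

Let $T$ be the circulant matrix with $Te_i=e_{(i+m)\bmod n}$. For $j<\lceil n/m\rceil$, the matrices $T^jX_m$ consist of consecutive cyclic intervals of $m$ canonical vectors, and together they contain all of them. The same holds for $T^{\mathsf T}=T^{-1}$, with the intervals taken in the opposite direction.

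### 7.2 A Hankel point

Let $T=(I+Z^m)J$. Then $T^2=(I+Z^m)(I+(Z^{\mathsf T})^m)$. For $i+m<n$, the vector $T^2e_i$ is thus $e_{i+m}$ plus a combination of vectors of smaller index. It follows that the first $n$ columns of $(X_m\ \ T^2X_m\ \ T^4X_m\ \cdots)$ form a unit triangular matrix. They involve only powers of $T$ below $2\lceil n/m\rceil$. Since $T$ is symmetric, $(\mathrm C_m)$ holds.

**Corollary 7.1.** *Consider a family of $n\times n$ matrices given as in (1), whose entries are polynomials in some parameters. Suppose that it contains all circulant matrices or all Hankel matrices. Then, outside the zero set of a nonzero polynomial in the parameters, the characteristic polynomial is computed by a Las Vegas algorithm in time $\tilde O(n^{2\omega/(\omega+1)})$ and space $\tilde O(n)$.*

This applies to Toeplitz, Hankel and Toeplitz+Hankel matrices. It applies to Toeplitz-like and Hankel-like matrices with generators of any fixed length at least $2$, and to their sums. It also applies to multiplication by $a$ in $\mathbb K[z]/(f)$ for a generic pair $(a,f)$ with $f$ monic, since these matrices are Toeplitz-like and include the circulants. In that last case the algorithm of [16] is faster, but uses more space.

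*Proof.* Condition $(\mathrm C_m)$ says that two matrices have rank $n$. For each $m\in\{1,m_1,m_2\}$, choose in each of the two an $n\times n$ minor that is nonzero at the corresponding special point. The product of these six minors is a nonzero polynomial in the parameters. Corollary 6.3 applies wherever it does not vanish. ∎
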